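# Where α-Fair Training Ends: A Complexity Threshold at α = 1 and the Doubly Exponential Cost of Chebyshev Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for α-fair multi-task learning come with guarantees of Pareto stationarity. Fixed equal weights already achieve that, so the fairness level α and the user's preferences matter through *which* Pareto point they select. We determine the cost of reaching this point on well-conditioned strongly convex losses, up to a constant factor in the exponent. For $K$ equally preferred tasks and accuracy $\epsilon$, the cost is $\epsilon^{-\Theta(K^{1/(2\alpha)})}$ queries when $\alpha\ge1$, and $\exp\Theta(K^{1/(2\alpha)}\epsilon^{-(1-\alpha)/(2\alpha)})$ when $0<\alpha<1$. Nash bargaining ($\alpha=1$) is therefore the exact threshold between polynomial and exponential dependence on accuracy. With the Weighted-Chebyshev preferences of ROWA, the cost is doubly exponential in the inverse smoothing parameter, already for four tasks in three dimensions. The lower bounds hold for all randomized algorithms that see every task gradient. The upper bounds are attained by a variant of ROWA that uses one backward pass per step and adapts its weights from losses alone.

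## 1 Introduction

Multi-task learning (MTL) fits one model to $K$ losses and has to settle on a trade-off among them. The α-fair family (Ban & Ji, 2024) does so by choosing, at each step, the direction that maximizes a welfare function of the loss decreases. It contains linear scalarization ($\alpha=0$) and Nash-MTL ($\alpha=1$; Navon et al., 2022).

ROWA (Anonymous, 2027) adds two ingredients. It replaces task gradients by observed loss decreases, so that a step needs one backward pass. It also weights the welfare function by smoothed Weighted-Chebyshev (WC) coefficients, with preference vector $r$ and smoothing parameter $\tau$, to steer training along the Pareto front.

The convergence theorems for these methods say that some Pareto stationary point is approached. They do not say that it is the point chosen by α and $r$. That point has a natural definition: follow the exact α-fair direction from the initial model, with infinitesimal steps, and take the limit. We call it the *α-fair endpoint*, and we ask:

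*How many steps are needed to reach the α-fair endpoint, and can a method that weights tasks from losses alone keep up with one that sees all gradients?*

We answer both parts for every $0<\alpha<\infty$. Table 1 lists the main cases. Our contributions are as follows.

- We give Box-ROWA, a loss-oriented method that provably reaches the α-fair endpoint, with a step count independent of the dimension (Theorem 1).
- We prove a matching lower bound for all algorithms (Theorem 2). It comes from an instability of the α-fair path itself, which occurs even though every loss has condition number at most four.

**Table 1:** Queries needed to locate the endpoint within distance $\epsilon$. Constants depend on α, and $\epsilon$ is small. The lower bounds need $K\ge4$, and in the third and fourth rows $K$ must exceed a constant.

| Fairness level | Preferences | Queries |
|---|---|---|
| $\alpha=0$ | equal | $O(\log(1/\epsilon))$ (classical) |
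| $0<\alpha<1$ | equal | $\exp\Theta\big(K^{1/(2\alpha)}\epsilon^{-(1-\alpha)/(2\alpha)}\big)$ |
| $\alpha=1$ | equal | $\epsilon^{-\Theta(\sqrt K)}$ |
| $1<\alpha<\infty$ | equal | $\epsilon^{-\Theta(K^{1/(2\alpha)})}$ |
| $0<\alpha<\infty$ | WC, uniform $r$ | $\exp\exp\Theta(1/\tau)$ as $\tau\to0$, for fixed $K,\epsilon$ |

## 2 Related Works

**Gradient-oriented methods.** Navon et al. (2022) and Ban & Ji (2024) prove convergence to Pareto stationarity. Hu et al. (2026) give rates for a broad class of aggregation rules. Zhao (2026) shows that Nash weights exist exactly when a strict common descent direction does, and obtains an $O(1/T)$ rate for the squared stationarity measure with inexact weights. These rates do not locate the limit.

**Loss-oriented methods.** FAMO (Liu et al., 2023) uses loss changes in place of Gram matrix products. ROWA extends this idea to general α and combines it with the smoothed scalarization of Lin et al. (2024). Our algorithm takes its feedback and its multiplicative update from ROWA.

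**Multiobjective flows.** The closest work concerns multiobjective steepest descent, the case $\alpha=\infty$. Attouch et al. (2015) prove that its trajectories converge for convex losses and observe that they can move apart. Svaiter (2018) shows that its direction is Hölder continuous with optimal exponent $1/2$. Chen et al. (2023) study how conflict avoidance affects algorithmic stability. We know of no earlier query bound for the α-fair endpoint. Our lower bound hides a small bump among many locations, a standard device in oracle complexity (Nemirovski & Yudin, 1983; for differential equations see Kacewicz, 2004). The work lies in making the α-fair rule amplify the bump at the largest possible rate.

**Notations.** We write $L=(l_1,\dots,l_K)$ and $g_i=\nabla l_i$, and $G$ is the matrix with columns $g_i$. Powers, quotients and inequalities of vectors are coordinatewise, $\odot$ is the coordinatewise product, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ denotes positive constants that depend only on α.

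## 3 Preliminaries

### 3.1 Losses and Preferences

**Assumption 1 (Well-conditioned losses).** Each $l_i:\mathbb R^n\to[0,\infty)$ is $C^2$, with $\frac12I\preceq\nabla^2l_i\preceq2I$, and $l_i(\theta_0)\le1$ at the initial point.

Nonnegativity and smoothness give $\|g_i\|^2\le4l_i$. Hence $\|g_i\|\le3$ on the convex set $S=\{\theta:L(\theta)\le2\}$.

The preferences $c(\theta)$ are positive and sum to one. We consider two rules, each with an *imbalance* $\rho\ge K$.

- *Fixed preferences:* $c$ is constant, and $\rho=1/\min_ic_i$.
- *WC preferences:* $c(\theta)\propto r\odot\exp(r\odot L(\theta)/\tau)$ for a positive probability vector $r$, and $\rho=e^{2\|r\|_\infty/\tau}/\min_ir_i$.

In both cases $c_i\ge1/\rho$ and $\|\nabla\log c_i\|\le3\log\rho$ on $S$.

### 3.2 The α-Fair Endpoint

Let $\gamma(\theta)$ be the distance from the origin to the convex hull of the task gradients. It is 2-Lipschitz and vanishes exactly at Pareto stationary points. Where $\gamma>0$, the α-fair weights $w(\theta)>0$ and direction $d(\theta)$ are defined by

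$$G^\top Gw=(c/w)^{1/\alpha},\qquad d=Gw.\tag{1}$$

This is ROWA's weighted equation. Its scale factor, like the normalization of $c$, changes only the length of $d$. The *α-fair path* is the maximal solution in $\{\gamma>0\}$ of

$$\dot\theta=-Gp,\qquad p=w/\|w\|_1,\qquad\theta(0)=\theta_0.\tag{2}$$

**Lemma 1.** *Under Assumption 1, $w(\theta)$ is unique and $C^1$ on $\{\gamma>0\}$. Every loss decreases along the path, and the path converges to a point $\theta_\infty$ with $\gamma(\theta_\infty)=0$. The distance $\Delta(t)=\|\theta(t)-\theta_\infty\|$ satisfies $\Delta\le4\gamma$, and $e^{t/4}\Delta(t)$ is nonincreasing.*

The proof is in Appendix A. We call $\theta_\infty$ the α-fair endpoint, and set $\theta_\infty=\theta_0$ if $\gamma(\theta_0)=0$.

## 4 The Box-ROWA Framework

### 4.1 Algorithmic Design

**Step 1) Freeing the scale of the weights.** The version of ROWA analyzed by its authors keeps $\sum_iw_i=K$. At any of its fixed points, $Gw=0$, the loss decreases vanish, and the cost vector is constant across tasks. This forces $w\propto c(\theta)$, so θ minimizes the smoothed WC objective, whatever α and $\theta_0$ are. The solution of (1) behaves differently: it grows without bound near the front. We therefore replace the simplex by a large box. We also use the plain loss difference in place of ROWA's logarithmic surrogate.

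**Step 2) Stopping from losses.** The weighted loss decrease in one step is close to $\eta\|Gw\|^2$. It thus certifies near-stationarity at no extra cost. We stop when it is small, before the box can affect the path.

**Algorithm 1** (Box-ROWA). Set $\epsilon_1=\epsilon/400$, $P=\rho(400/\epsilon_1^2)^{1+\alpha}$ and $w_0=\mathbf1$. For $k=0,1,\dots$:

1. Update the model: $\theta_{k+1}=\theta_k-\eta\,G(\theta_k)w_k$.
2. Measure the loss decreases: $\hat u_k=(L(\theta_k)-L(\theta_{k+1}))/\eta$.
3. If $w_k^\top\hat u_k\le\epsilon_1^2\|w_k\|_1^2$, return $\theta_k$.
4. Update the weights:
$$w_{k+1}=\operatorname{clip}_{[1/P,P]}\Big(w_k\odot\exp\big(-\beta\big[\hat u_k-(c(\theta_k)/w_k)^{1/\alpha}\big]\big)\Big).$$

Each step uses one evaluation of the losses and one backward pass.

### 4.2 Finite-Time Convergence to the Endpoint

Define

$$\mathcal E_\alpha(\rho,\epsilon)=\rho^{1/(2\alpha)}\times\begin{cases}\log(1/\epsilon),&\alpha\ge1,\\ \epsilon^{-(1-\alpha)/(2\alpha)},&0<\alpha<1.\end{cases}$$

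**Theorem 1.** *Let Assumption 1 hold and let $0<\epsilon\le1/2$. There are constants $C_1,C_2,C$, depending only on α, such that Algorithm 1 with $\beta=(\epsilon/\rho)^{C_1}$ and $\eta=\exp(-C_2\mathcal E_\alpha(\rho,\epsilon))$ stops within $\exp(C\mathcal E_\alpha(\rho,\epsilon))$ steps and returns a point within distance ε of $\theta_\infty$.*

The proof is in Appendix B. The exponent $\mathcal E_\alpha$ bounds the integral of $\|\nabla d\|$ along the path.

## 5 Matching Lower Bounds

### 5.1 Optimality of Box-ROWA

A *query* at θ returns all $K$ losses and all $K$ gradients. The algorithm knows α, $\theta_0$ and the preference rule, and may query anywhere.

**Theorem 2.** *Let $K\ge4$ and $n=3$. Consider either*

- *fixed preferences with $c_1=c_2=c_3=\min_ic_i$, and put $\underline\rho=\rho$; or*
- *WC preferences with $r_1=r_2=r_3$ and $r_4=\|r\|_\infty$, and put $\underline\rho=e^{\|r\|_\infty/(2\tau)}$.*

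*There are constants $C,\epsilon_0,\rho_0$ depending only on α, with $\rho_0=1$ if $\alpha<1$, such that the following hold for $\epsilon\le\epsilon_0$ and $\underline\rho\ge\rho_0$.*

*(a) Suppose a randomized algorithm returns a point within ε of $\theta_\infty$, with probability at least $2/3$, on every instance satisfying Assumption 1. Then it needs at least $\exp(\mathcal E_\alpha(\underline\rho,\epsilon)/C)$ queries in the worst case.*

*(b) There are losses and two initial points, both satisfying Assumption 1, such that the initial points are within $\exp(-\mathcal E_\alpha(\underline\rho,\epsilon)/C)$ of each other and their endpoints are at least $4\epsilon$ apart.*

The proof is in Appendix C. Equal preferences have $\rho=K$, so Theorems 1 and 2 give the rows of Table 1 with $\alpha>0$. For WC preferences and fixed $r,\epsilon$, they show that the optimal query count $Q$ satisfies

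$$\log\log Q=\Theta(\|r\|_\infty/\tau)\qquad\text{as }\tau\to0.$$

This covers uniform $r$ and, after relabeling, the vectors $(0.8,0.02,\dots,0.02)$ used in ROWA's experiments.

### 5.2 Source of the Instability

A task with a small preference receives almost no improvement, but the α-fair rule never lets its loss rise. When it conflicts with a favored task, it acts nearly as a hard constraint.

Take two such tasks whose losses differ by $2bx$, where $x$ is a coordinate and the coefficient $b$ varies along the path. While both constraints bind, $bx$ is almost conserved, so shrinking $b$ enlarges $x$. We then give both tasks some slack, let a third low-preference task carry the constraint, and restore $b$. This barely changes $x$. Each such cycle multiplies $x$ by a constant, much as in parametric resonance, and the curvature bound leaves room for order $\mathcal E_\alpha$ cycles.

The threshold comes from scaling. Multiplying a loss by $k$ acts like multiplying its preference by $k^{1-\alpha}$. For $\alpha<1$, tasks close to their own minima therefore behave as low-preference tasks, even when the stated preferences are equal.

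## 6 Conclusion

Reaching the Pareto point selected by α-fair training is much harder than reaching the front. For fixed tasks and preferences, the worst-case cost is polynomial in $1/\epsilon$ when $\alpha\ge1$ and can be exponential when $0<\alpha<1$. WC preferences make it doubly exponential in $1/\tau$. In the settings of Theorem 2, access to task gradients can improve only the constant in the exponent.

These are worst-case statements. The hard losses are smooth but have large third derivatives, and we make no claim about typical benchmarks. Sharp bounds for $K\le3$, or under bounds on higher derivatives, are not addressed here.

## References

Anonymous. ROWA: A low-complexity adaptive weight framework for multi-task learning. Submission to ICLR, 2027.

H. Attouch, G. Garrigos, and X. Goudou. A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions. *J. Math. Anal. Appl.*, 2015.

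H. Ban and K. Ji. Fair resource allocation in multi-task learning. *ICML*, 2024.

L. Chen, H. Fernando, Y. Ying, and T. Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. *NeurIPS*, 2023.

Z. Hu, K. Ho, and Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

B. Kacewicz. Randomized and quantum algorithms yield a speed-up for initial-value problems. *J. Complexity*, 2004.

X. Lin, X. Zhang, Z. Yang, F. Liu, Z. Wang, and Q. Zhang. Smooth Tchebycheff scalarization for multi-objective optimization. *ICML*, 2024.

B. Liu, Y. Feng, P. Stone, and Q. Liu. FAMO: Fast adaptive multitask optimization. *NeurIPS*, 2023.

H. Lu, R. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.

A. Navon, A. Shamsian, I. Achituve, H. Maron, K. Kawaguchi, G. Chechik, and E. Fetaya. Multi-task learning as a bargaining game. *ICML*, 2022.

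A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

B. F. Svaiter. Hölder continuity of the steepest descent direction for multiobjective optimization. arXiv:1802.01402, 2018.

J. Zhao. Nash gradient aggregation as risk budgeting. arXiv:2611.35897, 2026.

## A Properties of the α-Fair Path

**Proof of Lemma 1.** Equation (1) says that $w$ is a critical point of

$$\Phi_\theta(w)=\tfrac12\|Gw\|^2-\sum_i\int_1^{w_i}(c_i/v)^{1/\alpha}\,dv.$$

This function has a positive definite Hessian on the positive orthant. It is coercive because $\|Gw\|\ge\gamma\|w\|_1$, and $\partial_i\Phi_\theta\to-\infty$ as $w_i\to0$. So it has a unique minimizer, which is interior and is $C^1$ in θ by the implicit function theorem. Since $G^\top d>0$, every loss decreases along (2).

Convergence follows by the usual Lyapunov argument (cf. Attouch et al., 2015). If $L(\theta')\le L(\theta)$, strong convexity gives

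$$g_i(\theta)^\top(\theta-\theta')\ge\tfrac14\|\theta-\theta'\|^2\ \text{ for all }i,\qquad\text{hence}\qquad\|\theta-\theta'\|\le4\gamma(\theta).\tag{3}$$

The path is bounded. Let $\theta_\infty$ be a cluster point at the end of its lifetime. Its losses are at most those of every point on the path. So (3) gives $\Delta\le4\gamma$ and $\frac{d}{dt}\Delta^2\le-\frac12\Delta^2$. In particular Δ is monotone, and the path converges to $\theta_\infty$. The vector field is $C^1$ and nonzero on $\{\gamma>0\}$, so a maximal solution cannot converge to a point of that set. ∎

**Lemma 2.** *Let $\chi=\max\{1-\alpha,0\}/(2\alpha)$. On $S\cap\{\gamma>0\}$,*

$$\|\nabla d\|\le C\|w\|_1\,\rho^{1/(2\alpha)}\gamma^{-\chi}.$$

*Proof.* Put $u=G^\top d$, $N=\|w\|_1$ and $D=\operatorname{diag}(\alpha w_i/u_i)$. Differentiating $d=Gw$ and $w=c\odot u^{-\alpha}$ along a unit vector gives

$$(I+GDG^\top)d'=G'w+G(w\odot(\log c)')-GD\,G'^\top d.$$

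The columns of $G'$ have norm at most 2. Every matrix $Y$ satisfies $\|(I+YY^\top)^{-1}Y\|\le1/2$. With $Y=GD^{1/2}$ we obtain

$$\|d'\|\le(2+9\log\rho)N+\|d\|\sqrt{\operatorname{tr}D}.$$

Since $u_i\ge(\rho N)^{-1/\alpha}$,

$$\|d\|^2\operatorname{tr}D\le\alpha\rho^{1/\alpha}N^2\cdot\big(\|d\|^2N^{1/\alpha-1}\big).$$

If $\alpha\ge1$, Hölder's inequality gives $\|d\|^2=\sum_ic_i^{1/\alpha}w_i^{1-1/\alpha}\le N^{1-1/\alpha}$. The last factor is then at most 1.

If $\alpha<1$, then $\|d\|^2=\sum_ic_iu_i^{1-\alpha}\le(3\|d\|)^{1-\alpha}$, so $\|d\|^{1+\alpha}\le3^{1-\alpha}$. Using $N\le\|d\|/\gamma$, the last factor is at most $(3/\gamma)^{2\chi}$.

The term $(2+9\log\rho)N$ is absorbed because $\gamma\le3$. ∎

## B Proof of Theorem 1

Write $\mathcal E=\mathcal E_\alpha(\rho,\epsilon)$, and write "poly" for any bound of the form $(\rho/\epsilon)^C$ that does not depend on η. Since $\log(\rho/\epsilon)\le C\mathcal E$, a large $C_2$ makes every quantity of the form $\mathrm{poly}\cdot e^{C\mathcal E}\sqrt\eta$ below as small as needed.

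**Step 1: the box is inactive away from the front.** For $\theta\in S$, let $\hat w(\theta)$ minimize $\Phi_\theta$ over the box $[1/P,P]^K$. For large $C_1$, on this box,

$$\beta\operatorname{diag}(1/w)\preceq\nabla^2\Phi_\theta(w)\preceq\beta^{-1}\operatorname{diag}(1/w).\tag{4}$$

Also $\nabla\Phi_\theta(w)$ is poly-Lipschitz in θ. By strong convexity, $\hat w$ is poly-Lipschitz on $S$. We claim that

$$\|G\hat w\|\ge\tfrac12\epsilon_1\|\hat w\|_1\quad\Longrightarrow\quad\hat w=w(\theta)\ \text{ and }\ G^\top G\hat w\ge(\rho P)^{-1/\alpha}.\tag{5}$$

Put $u=G^\top G\hat w$, so that $|u_i|\le9\|\hat w\|_1$. If $u_i>1$, then $\hat w_i\le c_i$. Indeed, either $\hat w_i=1/P\le c_i$, or optimality gives $u_i\le(c_i/\hat w_i)^{1/\alpha}$. Therefore

$$\|G\hat w\|^2=\sum_i\hat w_iu_i\le\|\hat w\|_1+\max_i|u_i|\le10\|\hat w\|_1.$$

Under the hypothesis of (5), $\|\hat w\|_1\le40/\epsilon_1^2<P$, so no upper constraint is active. Also $u_i\le360/\epsilon_1^2<(c_iP)^{1/\alpha}$, so no lower constraint is active. Thus $\hat w$ solves (1). Then $u>0$, so $\gamma>0$, and (5) follows.

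**Step 2: the weights track $\hat w$.** Let $\mathrm{KL}(v,w)=\sum_i(v_i\log(v_i/w_i)-v_i+w_i)$. We use the contraction argument of Lu et al. (2018). Let $w^+$ be the update in line 4 with the bracket replaced by $\nabla\Phi_\theta(w)$. It minimizes $\beta\langle\nabla\Phi_\theta(w),\cdot\rangle+\mathrm{KL}(\cdot,w)$ over the box, so

$$\beta\langle\nabla\Phi_\theta(w),w^+-w\rangle+\mathrm{KL}(w^+,w)+\mathrm{KL}(\hat w,w^+)\le\beta\langle\nabla\Phi_\theta(w),\hat w-w\rangle+\mathrm{KL}(\hat w,w).$$

By (4), the first two terms on the left sum to at least $\beta(\Phi_\theta(w^+)-\Phi_\theta(w))$. The first term on the right is at most $\beta(\Phi_\theta(\hat w)-\Phi_\theta(w))-\beta^2\mathrm{KL}(\hat w,w)$. Hence $\mathrm{KL}(\hat w,w^+)\le(1-\beta^2)\mathrm{KL}(\hat w,w)$.

By smoothness, the actual bracket differs from $\nabla\Phi_{\theta_k}(w_k)$ by at most $\mathrm{poly}\cdot\eta$. The target $\hat w(\theta_k)$ moves by at most $\mathrm{poly}\cdot\eta$ per step, and KL is poly-Lipschitz on the box. So, while the iterates lie in $S$, the quantity $V_k=\mathrm{KL}(\hat w(\theta_k),w_k)$ satisfies

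$$V_{k+1}\le(1-\beta^2)V_k+\mathrm{poly}\cdot\eta.$$

Put $k_0=\lceil\eta^{-1/2}\rceil$. Then $(1-\beta^2)^{k_0}\le2\eta/\beta^4$. Since $\mathrm{KL}(v,w)\ge\|v-w\|^2/(2P)$ on the box,

$$\|w_k-\hat w(\theta_k)\|\le\mathrm{poly}\cdot\sqrt\eta\qquad(k\ge k_0).\tag{6}$$

**Step 3: the algorithm stops.** Convexity, smoothness and $\eta\|w_k\|_1\le3/4$ give

$$\tfrac14\|Gw_k\|^2\le w_k^\top\hat u_k\le\|Gw_k\|^2.\tag{7}$$

Any $k_0$ consecutive steps in $S$ move the model by at most $\mathrm{poly}\cdot\sqrt\eta$. In particular, the iterates remain in $S$ up to step $k_0$.

Suppose $k\ge k_0$ and the test in line 3 fails. By (7) and (6), the hypothesis of (5) holds at $\theta_k$. Then (5), (6) and smoothness show that the step decreases every loss by at least $\eta/\mathrm{poly}$. By induction the iterates stay in $S$, and the algorithm stops within $k_0+\mathrm{poly}/\eta\le e^{C\mathcal E}$ steps.

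**Step 4: the iterates follow the path.** Let $t_*$ be the first time with $\Delta\le\epsilon/20$. Suppose first that $t_*>0$. Since $\Delta(0)\le8$, Lemma 1 gives

$$t_*\le4\log(160/\epsilon),\qquad\gamma(\theta(t))\ge\frac{\epsilon}{80}e^{(t_*-t)/4}\quad(t\le t_*).$$

Reparametrize this part of the path as $\vartheta(t')$, $0\le t'\le T$, with $\dot\vartheta=-d(\vartheta)$. Then $dt=\|w\|_1dt'$, and $T\le\mathrm{poly}$ because $w$ lies in the box by (5).

Choose $\zeta=1/\mathrm{poly}\le\epsilon/100$ so small that the following hold on each ball of radius ζ about $\vartheta(t')$:

- the ball lies in $S$;
- $\gamma\ge\gamma(\vartheta(t'))/2\ge\epsilon/160$, and hence $\hat w=w$;
- $\|w\|_1\le2\|w(\vartheta(t'))\|_1$.

Let $H(t')$ be the supremum of $\|\nabla d\|$ on that ball. By Lemma 2,

$$\int_0^TH\,dt'\le C\rho^{1/(2\alpha)}\int_0^{t_*}\gamma(\theta(t))^{-\chi}\,dt\le C\mathcal E.$$

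Let $\tilde\theta$ interpolate the iterates linearly, with $\tilde\theta(k\eta)=\theta_k$. While it stays in these balls, it solves $\dot{\tilde\theta}=-d(\tilde\theta)+e$. The error $e$ has norm at most poly during the first $k_0$ steps and, by (6), at most $\mathrm{poly}\cdot\sqrt\eta$ afterwards. So $\int\|e\|\le\mathrm{poly}\cdot\sqrt\eta$, and Grönwall's inequality gives

$$\|\tilde\theta-\vartheta\|\le\mathrm{poly}\cdot e^{C\mathcal E}\sqrt\eta<\zeta.$$

Thus $\tilde\theta$ never leaves the balls. By (7), stopping requires $\gamma(\theta_k)\le2\epsilon_1<\epsilon/160$. So the algorithm does not stop before step $k_*=\lceil T/\eta\rceil$. If $t_*=0$, put $k_*=0$.

**Step 5: the output.** Put $k_1=k_*+k_0$. Every iterate with $k_*\le k\le k_1$ is within $\epsilon/10$ of $\theta_\infty$, which finishes the proof if the algorithm stops by step $k_1$. If it returns $\theta_k$ with $k>k_1$, then $L(\theta_k)\le L(\theta_{k_1})$ by Step 3. By (3) and the Lipschitz bound on γ,

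$$\|\theta_k-\theta_{k_1}\|\le4\gamma(\theta_{k_1})\le8\|\theta_{k_1}-\theta_\infty\|.$$

Hence $\|\theta_k-\theta_\infty\|\le0.9\epsilon$. ∎

## C Proof of Theorem 2

### C.1 The Construction

We build four losses at unit scale and rescale them in Section C.4. The parameters are $m\in(0,1]$, $s_0\in(0,1/20]$, $\lambda>0$ and $\kappa\ge0$, subject to

$$\lambda(1+\kappa)^{1+1/\alpha}\le\lambda_0.\tag{8}$$

Four constants depending only on α are chosen in this order: ν small, ν′ small, $A$ large, and $\lambda_0$ small. Until Section C.4, the generic constant $C$ does not depend on them.

Fix a smooth nondecreasing function σ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put $B(\xi)=\sigma(\xi)-\sigma(\xi-2)$. This bump is supported in $[0,3]$, equals 1 on $[1,2]$, and has integral 2. Fix also a smooth, odd, compactly supported ψ with $\psi(v)=v$ on $[-1,1]$ and $|\psi''|\le1/10$. Multiplying $v$ by a sufficiently wide even cutoff gives such a function.

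**Cycles.** Take $\lambda_0$ small enough that $A\sqrt\lambda\le1/16$, and define

$$a_k=\max\{A\sqrt\lambda,\ 2^{-k}/16\},\qquad\ell_k=a_ks_k,\qquad s_{k+1}=s_k+4\ell_k,\qquad b_k=\nu\ell_k.$$

Then $s_{k+1}/s_k\le5/4$ and $\ell_{k+1}/\ell_k\in[1/2,5/4]$. Let $M$ be the largest index with $s_M\le1/2$, so that $s_M>2/5$. From

$$\log\frac1{2s_0}<\sum_{k\le M}4a_k\le4A\sqrt\lambda\,M+\frac34$$

we get

$$M\ge\frac{\log(1/s_0)}{8A\sqrt\lambda}.\tag{9}$$

For $0\le k<M$, *cycle $k$* is the interval $[s_k,s_{k+1}]$, with local coordinate $\xi=(s_{k+1}-s)/\ell_k\in[0,4]$. On it define

$$\log b(s)=\log b_{k+1}-6\int_0^\xi B+\Big(12+\log\frac{b_k}{b_{k+1}}\Big)\sigma(\xi-3),\qquad F'(s)=b(s)(1-B(\xi)).$$

For $s\ge s_M$ put $b=F'=b_M$. For $s\le s_0$ put $b=b_0$ and $F'=b_0\,\sigma(2s/s_0-1)$. Set $F(0)=0$.

The functions $b$ and $F$ are smooth, and $F\ge0$. On cycle $k$ we have $\nu\ell_k/C\le b\le2\nu\ell_k$. Moreover $b\le\nu$ everywhere, $b\le\nu s$ for $s\ge s_0/2$, and

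$$|b'|+|F''|\le C\nu,\qquad b|b''|\le C\nu^2.$$

**Hidden bumps.** Put $\delta=e^{-2M/5}$. By (8) and (9), a small $\lambda_0$ makes δ as small as we wish and ensures $\kappa\delta\le1$. For $0\le j<J=\lfloor1/(2\delta)\rfloor$, let

$$\phi_j(s)=\delta^3B\big(3(s-\tfrac12-j\delta)/\delta\big).$$

These bumps are supported in subintervals of $[1/2,1]$ with disjoint interiors.

**Losses.** Write $\theta=(s,x,y)$ and $h=b(s)^2\psi(x/b(s))$. For φ equal to 0 or to some $\pm\phi_j$, define

$$f_0=\tfrac m2\|\theta\|^2-20y,\qquad f_1=\tfrac12\|\theta\|^2+20y-\phi(s)\psi(x),\qquad f_\pm=f_1+F(s)\pm h.$$

As a function of $(b,x)$, the expression $b^2\psi(x/b)$ has first derivatives bounded by $Cb$ and second derivatives bounded by $C$. Its second derivative in $x$ is $\psi''$. By the chain rule, $\|\nabla^2h\|\le1/10+C\nu$ and $|\partial_sh|\le Cb|b'|$. The bump term has Hessian of norm at most $C\delta$. For $i\in\{1,+,-\}$ we conclude that

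$$\tfrac12I\preceq\nabla^2f_i\preceq2I,\qquad|\partial_sf_i-s|\le s/10\quad(s>0).\tag{10}$$

**Barrier.** Define a continuous function $X>0$ on $[0,1]$ by $X(s_0)=\nu's_0$ and the following rules.

- On each cycle, $\log X$ has slope 5 in ξ for $\xi\in[1,2]$, and slope $-1$ otherwise.
- On $[s_M,1]$ and on $[s_0/2,s_0]$, $X$ is proportional to $s^{12}$.
- On $[0,s_0/2]$, $X$ is proportional to $e^{s/s_0}$.

Then $X(s_k)=e^{-2k}\nu's_0$ and $X(0)\ge2^{-13}\nu's_0$. Also $X\le e^2X(s_k)$ on cycle $k$, and $X\le CX(s_M)$ on $[s_M,1]$. Since $a_k^2\ge4^{-k}/256$ and $s_k\ge s_0$, a small ν′ ensures

$$X\le\frac b{20}\ \text{ on }[0,1],\qquad X\le\frac{a_kb}{360}\ \text{ on cycle }k,\qquad X\le\delta^5\ \text{ on }[s_M,1].\tag{11}$$

**Proposition 3.** *Consider the α-fair path of $f_0,f_1,f_+,f_-$ with positive $C^1$ preferences. Suppose that $c_+=e^{2\kappa h}c_-$ and $c_1^2\le c_+c_-$ everywhere, and that $c_\pm\le\lambda^\alpha c_0$ along the path. Suppose also that either*

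- *$\phi=0$ and the path starts at $(1,X(1),0)$; or*
- *$\phi=\phi_j$ and the path starts at $(1,0,0)$.*

*Then $\liminf_{t\to\infty}x(t)\ge2^{-13}\nu's_0$.*

### C.2 Estimates Along the Path

With $p$ as in (2), put

$$u_i=-\dot f_i>0,\quad W=p_1+p_++p_-,\quad z=p_+-p_-,\quad\mu=mp_0+W\le1,\quad v=-\dot s.$$

By (1), the quantity $p_iu_i^\alpha/c_i$ is the same for all four tasks. In particular,

$$p_+u_+^\alpha\le(\lambda u_0)^\alpha.\tag{12}$$

**The coordinate $s$ is a clock.** The function $f_0+f_1=\frac{1+m}2\|\theta\|^2-\phi\psi$ decreases, so $\|\theta\|\le2$. Hence $\nabla f_0$ is within distance 3 of $-20e_y$, and the other three gradients are within distance 3 of $20e_y$. The inequalities $u_0,u_1>0$ give

$$20|\dot y|\le3\|\dot\theta\|\le3(3+|\dot y|).$$

So $|\dot y|\le1$ and $u_0\le C$. From $\dot y=-\mu y-20(2W-1)$ and (10) we get

$$W\ge2/5,\qquad s/4\le v\le2s.\tag{13}$$

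All four derivatives $\partial_sf_i$ are positive for $s>0$, so $\gamma>0$ there. The path therefore exists for all time, and $s$ decreases strictly to 0.

**The basic inequality.** Where $0\le x\le b$, we have $h=bx$ and

$$\dot x=-\mu x-bz+W\phi,\qquad u_\pm=u_1+F'v\mp\dot h.\tag{14}$$

Using $1-1/q\le\log q\le q-1$,

$$\frac z{p_+}\le\log\frac{p_+}{p_-}=2\kappa h+\alpha\log\frac{u_-}{u_+}\le2\kappa h+\frac{2\alpha\dot h}{u_+}.$$

Together with (14), this gives

$$W\phi-x-\dot x\le2bp_+\Big(\kappa h+\frac{\alpha\dot h}{u_+}\Big).\tag{15}$$

For $x>0$, write $\Gamma=\dot x/x$. Since $\phi\ge0$, dividing by $x$ yields

$$-1-\Gamma\le2b^2p_+\Big(\kappa+\frac{\alpha(\Gamma+\dot b/b)}{u_+}\Big).\tag{16}$$

**When both constraints bind.** Suppose that $s\le1/2$, $F'=0$, $0\le x\le b$ and $x+\dot x\le b/20$. We claim that

$$p_+\ge1/10,\qquad u_+\le C\lambda(s^2+|x\dot x|).\tag{17}$$

By (14), $z\ge-1/20$ and $u_1=(u_++u_-)/2\ge\sqrt{u_+u_-}$. Since $c_1^2\le c_+c_-$, it follows that $p_1\le\sqrt{p_+p_-}$. Both $p_1$ and $p_-$ are thus at most $p_++1/20$, and $W\ge2/5$ gives $p_+\ge1/10$.

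Next put $U=-\theta^\top\dot\theta$. The bump vanishes for $s\le1/2$, so $u_0=mU+20\dot y$ and $u_1=U-20\dot y$. Both are positive, so $20|\dot y|\le U$ and $u_0\le2U$. Finally,

$$U\le sv+|x\dot x|+2|\dot y|\le2s^2+|x\dot x|+U/10.$$

Hence $u_0\le5(s^2+|x\dot x|)$, and (12) proves (17).

### C.3 Proof of Proposition 3

**The path cannot cross the barrier from above.** We show that whenever $x=X(s)$, the rate Γ strictly exceeds the right time derivative of $\log X(s)$. There are three cases, according to the piece of $X$ that the path is entering.

*Case 1: $[s_M,1]$, $[s_0/2,s_0]$, or a part of a cycle outside $1<\xi<2$.* On cycle $k$, (13) gives $4\le\dot\xi\le3/a_k$. On the two other intervals, $\log X$ has time derivative $-12v/s$. So the derivative of $\log X$ is at most $-3$ on all these pieces.

Suppose that $\Gamma\le-3$. If $\dot b>0$, then $\xi\in[3,4]$ and $F'=b$. By (14), $u_+\ge bv-|b'|vx\ge bv/2$. The term of (16) containing $\dot b$ is then at most $4\alpha|b'|\le1$. If $\dot b\le0$, that term is nonpositive. In either case, (16) gives

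$$1\le2b^2p_+(\kappa-3\alpha/u_+).$$

This forces $\kappa>0$, $p_+\ge1/\kappa$ and $u_+\ge3\alpha/\kappa$. Now (12) and $u_0\le C$ give $3\alpha\le C\lambda\kappa^{1+1/\alpha}$. This contradicts (8) for small $\lambda_0$.

*Case 2: $\xi\in[1,2]$ on cycle $k$.* Put $\omega=\dot\xi$. Here $F'=0$ and $\dot b/b=-6\omega$. Suppose that $\Gamma\le5\omega$. By (11),

$$x+\dot x\le6\omega x\le18X/a_k\le b/20.$$

By (14), $|x\dot x|\le2b^2\le s^2$. So (17) gives $p_+\ge1/10$ and $u_+\le C\lambda s^2$. By (8), $\alpha\omega/u_+\ge2\kappa$. Since $\Gamma+\dot b/b\le-\omega$, inequality (16) yields

$$-6\omega\le-\frac{\alpha\omega\,b^2p_+}{u_+}\le-\frac{\omega\,b^2}{C\lambda s^2}\le-\frac{\omega\,\nu^2A^2}{C}.$$

This is false for large $A$.

*Case 3: $0<s\le s_0/2$.* Here $F'=0$ and $b=\nu s_0/16$ is constant. Suppose that $\Gamma\le-v/s_0$, so that $|\Gamma|\ge s/(4s_0)$. By (11), $x+\dot x\le b/20$. So (17) gives $p_+\ge1/10$ and

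$$u_+\le C\lambda(s^2+x^2|\Gamma|)\le C\lambda s_0^2|\Gamma|.$$

By (8), $\alpha|\Gamma|/u_+\ge2\kappa$. Then (16) gives $-1\le-\nu^2/(C\lambda)$, which is false for small $\lambda_0$.

It follows that once $x\ge X(s)$, this remains true. Otherwise, at the last time of equality before a violation, the right derivative of $x-X(s)$ would be nonpositive. Since $s\to0$, the proposition follows in the case $\phi=0$.

**The bump lifts the path to the barrier.** Let $\phi=\phi_j$. At every point with $x=0$ and $s>0$, inequality (15) forces $\dot x\ge0$. The vector field is locally Lipschitz, so $x\ge0$ along the whole path.

Consider the interval of length $\delta/3$ on which $\phi=\delta^3$ by construction. There $b$ is constant, $F'=b$ and $v\ge1/8$. Suppose that $x<X(s)$ throughout the crossing of this interval, so that $x\le\delta^5$.

If $\dot x<\delta^3/10$ at some moment of the crossing, then $u_+\ge bv-b\dot x\ge b/16$. Using $\kappa\delta\le1$, inequality (15) would give

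$$0.3\,\delta^3-\delta^5\le\delta^4+4\alpha\nu\delta^3,$$

which is false for small ν and δ. Hence $\dot x\ge\delta^3/10$ throughout. The crossing lasts at least $\delta/6$, so $x$ reaches $\delta^4/60>\delta^5$, a contradiction. The path therefore meets the barrier, and the first part applies. ∎

### C.4 Rescaling and Counting Queries

Put $\Lambda=m/100$. Let tasks 1, 2, 3 have the losses

$$\Lambda^2\big(f_i(\theta/\Lambda)+201\big),\qquad i=1,+,-,$$

and let every remaining task have the loss

$$\frac{\Lambda^2}mf_0(\theta/\Lambda)+\frac34.$$

Multiply the initial points by Λ.

The first three losses are nonnegative, and they are at most $0.03$ initially and hence along the path. The remaining loss has Hessian $I$, is at least $0.73$ everywhere, and is at most 1 initially. With (10), Assumption 1 holds.

Equation (1) is equivalent to $d=\sum_ic_i(g_i^\top d)^{-\alpha}g_i$. So identical tasks can be merged by adding their preferences, and multiplying a loss by $1/m$ is equivalent to multiplying its preference by $m^{\alpha-1}$. Up to a change of time and the factor Λ, the path is therefore that of $f_0,f_1,f_+,f_-$ with

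$$c_0=m^{\alpha-1}\sum_{i\ge4}c_i,\qquad c_+=c_2,\qquad c_-=c_3.$$

**Checking the preferences.** Take $\lambda=(4m^{1-\alpha}/\underline\rho)^{1/\alpha}$.

For fixed preferences, $\sum_{i\ge4}c_i\ge1/4$. The hypotheses of Proposition 3 hold with $\kappa=0$.

For WC preferences, put $\kappa=r_1\Lambda^2/\tau\le\log\underline\rho$. Then $c_+/c_-=e^{2\kappa h}$ and $c_+c_-/c_1^2=e^{2\kappa F}\ge1$. Along the path, for $i\le3$,

$$c_i/c_4\le\exp\big((0.03r_1-0.73r_4)/\tau\big)\le1/\underline\rho.$$

So the hypotheses hold again.

**Choosing the scales.** Choose $m$ and $s_0$ so that $2^{-13}\nu's_0\Lambda=2\epsilon$. This makes $ms_0$ a constant multiple of ε.

- If $\alpha\ge1$, take $m=1$. For small ε we have $s_0\le1/20$ and $\log(1/s_0)\ge\frac12\log(1/\epsilon)$. Condition (8) holds once $\underline\rho\ge\rho_0$.
- If $\alpha<1$, take $s_0=1/20$. The function $\underline\rho^{-1/\alpha}(1+\log\underline\rho)^{1+1/\alpha}$ is bounded on $[1,\infty)$. So for small ε we have $m\le1$, and (8) holds for every $\underline\rho\ge1$.

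In both cases, (9) gives

$$M\ge\mathcal E_\alpha(\underline\rho,\epsilon)/C.$$

Reflecting $x$ and exchanging tasks 2 and 3 maps the instance with φ to the instance with $-\phi$, and preserves the preference rule.

**Part (b).** Take $\phi=0$ and the initial points $\Lambda(1,\pm X(1),0)$. By (11), their distance is at most $e^{-2M}$. By Proposition 3 and symmetry, their endpoints have $x\ge2\epsilon$ and $x\le-2\epsilon$ respectively.

**Part (a).** Start at $\Lambda(1,0,0)$, and let $\phi=\pm\phi_j$, with the index $j$ and the sign chosen independently and uniformly. The endpoint has $|x|\ge2\epsilon$, and $x$ has the chosen sign. So an ε-accurate answer determines the sign.

Fix the random seed of an algorithm that makes at most $Q$ queries, and run it on the instance $\phi=0$. Its queries meet at most $Q$ of the $J$ open slabs that carry the bumps. For every other $j$, both signs produce this same transcript, and the answer is wrong for at least one of them. The success probability is thus at most $\frac12+\frac Q{2J}$. Averaging over the seed, success probability $2/3$ requires

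$$Q\ge J/3\ge e^{M/5}\ge\exp\big(\mathcal E_\alpha(\underline\rho,\epsilon)/C\big).\qquad∎$$
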